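# On the Additive Noise Models That Survive Bulk Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A bulk expression measurement is a sum over cells, and a causal model that holds in each cell need not hold for the sums. Luo, Sun and Zhang showed that only affine mechanisms preserve an additive noise model when the bulk noise is required to be the aggregated cell-level noise. That requirement cannot be checked from bulk data, and causal discovery does not use it. We remove it. Under smoothness and a mild shape or tail condition, we determine, for every fixed number $m\ge2$ of pooled cells, all models whose aggregate is an additive noise model with any mechanism and any independent noise. For $m\ge3$ there are exactly three nonlinear families: a quadratic mechanism with a Gaussian cause, a logarithmic mechanism with a gamma cause, and a reciprocal mechanism with an inverse Gaussian cause. For $m=2$ there is exactly one more, the logarithm of a Michaelis–Menten curve with a Kummer-distributed cause. In every case the bulk mechanism equals the cellular one up to a constant. In the nonlinear cases, a positive noise density also makes the causal direction identifiable.

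## 1 Introduction

Function-based causal discovery orients a pair of genes by looking for a representation $Y=f(X)+\varepsilon$ with $\varepsilon$ independent of $X$, called an additive noise model (ANM) [3]. A bulk assay reports only the averages $\bar X,\bar Y$ over a pool of cells. The method is justified on such data if the averages again follow an ANM.

Luo, Sun and Zhang [1] study this question through *functional-form consistency*. For ANMs, their main theorem says that $\bar Y=h(\bar X)+\bar\varepsilon$ holds exactly when the aggregate of the values $f(X_i)$ is a function of $\bar X$. They deduce that $f$ must be affine. Here $\bar\varepsilon$ is the aggregate of the unobserved cell-level noises.

An ANM-based method asks for less, since it accepts any residual that is independent of $\bar X$. The difference matters. If $X$ is Gaussian and $Y=X^2+\varepsilon$, then
$$\bar Y=\bar X^2+\Big(\frac1m\sum_i(X_i-\bar X)^2+\bar\varepsilon\Big),$$
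and the bracket is independent of $\bar X$. So the affine characterization does not say when the bulk distribution is an ANM. Which other models behave like this one?

**Contributions.** We give the complete list for sum and mean aggregation, separately for each pool size, under the regularity conditions of Section 3.1. The list has three nonlinear families for $m\ge3$ and four for $m=2$. For all other models, we obtain the affine conclusion of [1] from a weaker hypothesis that concerns only the observable distribution. For the listed families, we show that the mechanism is recoverable from bulk data, and so is the direction when the noise has a positive density.

## 2 Related Work

**Causal discovery under aggregation.** Besides [1], the closest work is that of Fan, Gong and Zhang [2]. They introduced consistency with an arbitrary independent bulk noise, which is the notion used here. They show that the bulk mechanism must be a conditional expectation, and that consistency is equivalent to independence of the resulting residual. They do not determine which mechanisms and distributions meet this criterion.

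**The Gaussian, gamma and inverse Gaussian laws.** The independence properties behind our first three families are classical [4, 5]. These laws also appear together in the theory of reproductive exponential families and exact saddlepoint formulas [6, 7, 8], and in a characterization through likelihood ratio tests [9]. Turning the constancy of coefficients in a Laplace expansion into differential equations is a known technique; see [6, 8] and Bartlett et al. [10]. We use it too. With only one pool size, however, the first equation merely expresses the density in terms of $f$, and a higher-order overdetermined system remains to be solved.

**Kummer laws.** Koudou and Vallois [11] found an independence property involving $\log(1+1/x)$ for one Kummer and one gamma variable. Our fourth family involves two identically distributed Kummer variables and a different statistic. It is related to convolution formulas for products of parabolic cylinder functions [12], and we verify it directly.

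The new part of the present work is therefore the converse: at each fixed pool size, no further model is consistent.

## 3 Recoverability from the Bulk Distribution

### 3.1 Problem formulation

Fix $m\ge2$. Let $(X_i,Y_i)$, $i=1,\dots,m$, be independent copies of $(X,Y)$, where $Y=f(X)+\varepsilon$ and $\varepsilon\perp X$. Bars denote averages over the $m$ cells. Sums differ only by a rescaling.

**Definition 3.1 (Distributional consistency).** The model is *distributionally consistent* if $\bar Y=h(\bar X)+N$ for some measurable $h$ and some $N\perp\bar X$.

Functional-form consistency in [1] is the special case $N=\bar\varepsilon$. We assume throughout:

**(A)** $X$ has a density $p$ that vanishes outside an open interval $I$ and is positive on $I$. Both $p$ and $f$ are $C^\infty$ on $I$.

We also assume **at least one** of the following.

- **(B1)** $f$ is convex or concave.
- **(B2)** $I$ has a finite endpoint at which $f$ has a finite limit.
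- **(B3)** $p$ lies in the Sobolev space $H^1(\mathbb R)$, $pf'\in L^2(I)$, and the characteristic function of $\varepsilon$ vanishes on no interval.

Condition (B2) covers Hill-type regulation on $(0,\infty)$. Condition (B3) covers, for example, polynomial, sigmoid and sinusoidal mechanisms with a Gaussian cause and Gaussian, uniform or Cauchy noise. Under (B1) or (B2), the noise is arbitrary and no moments are assumed.

### 3.2 Distributional consistency under aggregation

**Theorem 3.2 (Classification of consistent additive noise models).** *The model is distributionally consistent if and only if either $f$ is affine, or there are $x_0\in\mathbb R$ and $\sigma\ne0$ such that, with $Z=(X-x_0)/\sigma$,*
$$f(X)=\beta_0+\beta_1Z+\beta_2\psi(Z),\qquad\beta_2\ne0,$$
*and one of the following rows applies.*

| Cause | Density of $Z$, up to a constant | $\psi(z)$ | Pool size |
|---|---|---|---|
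| Gaussian | $e^{-z^2/2}$ on $\mathbb R$ | $z^2$ | any $m$ |
| Gamma | $z^{a-1}e^{-z}$ on $(0,\infty)$ | $\log z$ | any $m$ |
| Inverse Gaussian | $z^{-3/2}e^{-a/z-\theta z}$ on $(0,\infty)$ | $1/z$ | any $m$ |
| Kummer | $z^{a-1}(1+z)^{-a-1/2}e^{-\theta z}$ on $(0,\infty)$ | $\log\frac z{1+z}$ | $m=2$ only |

*Here $a>0$ and $\theta\ge0$. In every consistent model, $h-f$ is constant almost everywhere on $I$.*

The theorem is governed by the Jensen gap
$$D=\frac1m\sum_{i=1}^mf(X_i)-f(\bar X),\qquad\text{for which}\qquad\bar Y=f(\bar X)+D+\bar\varepsilon.\tag{1}$$
The condition in [1] forces $D=0$. In the four families, $D$ is random but independent of $\bar X$, so it becomes part of the noise.

Necessity takes three steps. A Fourier argument shows that a consistent mechanism has no inflection and that $D\perp\bar X$. Exponential tilting turns this independence into two differential equations for $f$. Their common solutions form an algebraic cone, which we determine by examining it near a few power functions. Sufficiency is proved in Appendix A.1 and necessity in Appendix B.

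Causal discovery also needs the reverse model to fail. It does so in all four families.

**Corollary 3.3.** *Suppose the model is distributionally consistent, $f$ is not affine, and $\varepsilon$ has an everywhere positive density. Then there is no representation $\bar X=g(\bar Y)+N'$ with $N'\perp\bar Y$.*

For these models, the bulk distribution therefore identifies the causal direction and gives the cellular mechanism up to an additive constant. The proof is in Appendix A.2.

## 4 Conclusion

Whether an ANM survives pooling depends on the mechanism and the distribution of the cause together. Affine mechanisms survive for every distribution. Under our assumptions, the nonlinear survivors are three families at every pool size and a fourth for pairs of cells. Appendix C describes the scope of the result.

## A Proofs for Sufficiency and Causal Direction

### A.1 Sufficiency in Theorem 3.2

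By (1), it suffices to show $D\perp\bar X$. Affine terms do not contribute to $D$, so take $X=Z$ and $f=\psi$.

In the Gaussian row, $D$ is the sample variance, which is independent of the sample mean. In the gamma row, $D$ is a function of the proportions $Z_i/\bar Z$, which are independent of $\bar Z$. In the inverse Gaussian row with $\theta>0$, Tweedie's theorem [5] states that $\sum_i(1/Z_i-1/\bar Z)$ is independent of $\bar Z$. The conditional law of the sample given $\bar Z$ does not involve $\theta$, so the case $\theta=0$ follows.

In the Kummer row, condition on $\bar Z=s$ and write $Z_{1,2}=s\pm u$ with $|u|<s$. Then
$$W:=e^{2D}=\frac{1-u^2/s^2}{1-u^2/(1+s)^2}.$$
The conditional density of $u$ is proportional to $W^{a-1}\big(1-u^2/(1+s)^2\big)^{-3/2}$. Substitute
$$r=\frac{u\sqrt{s^{-2}-(1+s)^{-2}}}{\sqrt{1-u^2/(1+s)^2}}.$$
This maps $(-s,s)$ onto $(-1,1)$, with $W=1-r^2$ and $dr\propto\big(1-u^2/(1+s)^2\big)^{-3/2}du$. So $r$ has density proportional to $(1-r^2)^{a-1}$ for every $s$, and $D\perp\bar Z$.

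Finally, let $\bar Y=h(\bar X)+N$ be any other ANM representation. For almost every $s$, the variable $D+\bar\varepsilon+f(s)-h(s)$ has the law of $N$. Distinct translates of a probability law are distinct, so $h-f$ is constant almost everywhere. ∎

### A.2 Proof of Corollary 3.3

By Theorem 3.2, $(\bar X,\bar Y)$ has density $p_{\bar X}(x)\,p_N(y-f(x))$, where $N=D+\bar\varepsilon$ and $p_N>0$. In a reverse ANM, the conditional laws of $\bar X$ given $\bar Y=y$ would be the translates by $g(y)$ of one law.

In the last three rows, these laws all have the same half-line as support, so $g$ is constant almost everywhere.

In the Gaussian row, $f$ is symmetric about some $x_1$. Choose $\tau$ so that $e^{\tau x}p_{\bar X}(x)$ is also symmetric about $x_1$. Multiply each conditional law by $e^{\tau x}$ and renormalize, which is possible for almost every $y$ by Fubini's theorem. The new laws are still translates by $g(y)$ of one law, and all are symmetric about $x_1$. Again $g$ is constant.

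Thus $\bar X\perp\bar Y$. This is impossible, because $\bar Y=f(\bar X)+N$ with $N\perp\bar X$ and $f$ nonconstant. ∎

## B Proof of Necessity in Theorem 3.2

### B.1 Reduction to an independent Jensen gap

**Lemma B.1.** *Let the model be distributionally consistent. Under (B2), $f$ is affine. Under (B1) or (B3), $f$ is convex or concave and $D\perp\bar X$.*

*Proof.* Put $S=\sum X_i$ and $T=\sum f(X_i)$, and let $\pi=p^{*m}$ be the density of $S$. For almost every $s\in mI$, the conditional law of the sample given $S=s$ is obtained by normalizing the positive density $\prod p(x_i)$ on the slice $\{x\in I^m:\sum x_i=s\}$. Let $\nu_s$ be the resulting law of $T$.

If almost every $\nu_s$ is a point mass, then $f$ is affine. Indeed, differentiating along the slices gives $f'(x_1)=f'(x_2)$ on a dense subset of $I^m$.

Write hats for Fourier transforms and $\varphi$ for characteristic functions. With $H(s)=mh(s/m)$, consistency gives, for almost every $s$,
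$$\hat\nu_s(t)\,e^{-itH(s)}\,\varphi_\varepsilon(t)^m=\varphi_{mN}(t)\qquad\text{for all }t.\tag{2}$$
In particular, on a fixed neighborhood of $t=0$, the function $\hat\nu_s(t)e^{-itH(s)}$ does not depend on $s$.

*Case (B2).* As $s/m$ approaches the endpoint, so do all coordinates on the slice, uniformly. Hence $|\hat\nu_s(t)|\to1$. It follows that $|\hat\nu_s|=1$ near $0$ for almost every $s$. These $\nu_s$ are point masses, so $f$ is affine.

*Case (B1).* Take $f$ convex. The support of $\nu_s$ has minimum $mf(s/m)$. The Fourier transform of a finite signed measure on a half-line extends holomorphically to a half-plane, continuously up to the boundary. If it vanishes on an interval, it therefore vanishes identically. So the translates of $\nu_s$ by $-H(s)$ coincide for almost all $s$. Comparing the minima of their supports shows that $H(s)-mf(s/m)$ is constant. Thus $D\perp\bar X$.

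*Case (B3).* Assume $f$ is not affine. We show that $f''$ has no zero, which reduces this case to (B1).

Let $p_t=pe^{itf}$. Then $p_t\in L^1\cap H^1(\mathbb R)$, so $p_t^{*m}$ is $C^2$. Since $p_t^{*m}(s)=\pi(s)\hat\nu_s(t)$, the law $\nu_s$ is defined and weakly continuous at every $s\in mI$. As $\varphi_\varepsilon\ne0$ on a dense set, (2) shows that almost all $\nu_s$ are translates of one law $\nu$. The translates of $\nu$ form a weakly closed set on which the shift is continuous. After changing $H$ on a null set, $H$ is therefore continuous and
$$p_t^{*m}=L(t)\,\pi\,e^{itH},\qquad L=\hat\nu.\tag{3}$$
Taking $t\ne0$ small shows that $H\in C^2(mI)$. By Plancherel's theorem,
$$\|\hat p_t\|_2=\|\hat p\|_2,\qquad\|\hat p_t\|_{2m}^m=|L(t)|\,\|\hat p\|_{2m}^m.\tag{4}$$

If $H$ were affine, (3) would make $|\hat p_t|$ a translate of $|L(t)|^{1/m}|\hat p|$. Then (4) would give $|L|\equiv1$, so $\nu$ would be a point mass and $f$ affine. We can therefore choose a smooth bump $\chi\ge0$ supported in an interval where $H''\neq0$.

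Van der Corput's second-derivative estimate [13] gives $\|\widehat{\chi e^{itH}}\|_\infty\le Ct^{-1/2}$ for $t\ge1$. Pair (3) with $\chi e^{itH}$, and apply Parseval's identity, Hölder's inequality and (4):
$$|L(t)|\int\chi\pi\le Ct^{-1/2}\int|\hat p_t|^m\le Ct^{-1/2}\Big(\int|\hat p_t|^2\Big)^{\frac m{2m-2}}\Big(\int|\hat p_t|^{2m}\Big)^{\frac{m-2}{2m-2}}\le C't^{-1/2}|L(t)|^{\frac{m-2}{m-1}}.$$
Hence
$$|L(t)|\le Ct^{-(m-1)/2}\qquad(t\ge1).\tag{5}$$

Suppose now that $f''(x_1)=0$. Then $f$ differs from its tangent at $x_1$ by $O(|x-x_1|^3)$.

If $m\ge3$, pair $p_t$ with $\chi_0(t^{1/3}(x-x_1))e^{itf'(x_1)x}$, where $\chi_0\ge0$ is a bump with sufficiently small support around $0$. The phase of the integrand varies by less than $1$, so the pairing has modulus at least a constant times $t^{-1/3}$. By Parseval and Hölder, it is at most $Ct^{-1/(6m)}\|\hat p_t\|_{2m}$. With (4), this gives $|L(t)|\gtrsim t^{-(2m-1)/6}$. That contradicts (5), since $(2m-1)/6<(m-1)/2$.

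If $m=2$, then $f(x_1+u)+f(x_1-u)=2f(x_1)+O(|u|^3)$. For small $\eta$, the law $\nu_{2x_1}$, and hence $\nu$, gives mass $\gtrsim\eta^{1/3}$ to an interval of length $\eta$. Esseen's inequality [14] bounds the mass of any such interval by $C\eta\int_{|t|\le1/\eta}|L(t)|\,dt$. By (5) this is $O(\eta^{1/2})$, again a contradiction. ∎

### B.2 Differential equations for the mechanism

Let $f$ be convex, and let $J\subset I$ be an open interval on which $f''>0$. On $J$, define
$$v=1/f'',\qquad w=v^{1/3},\qquad u_j=w^{3j/2-1}w^{(j)},\qquad k=\frac{12m}{(m-1)^2}.$$
Thus $k=24$ for $m=2$, $k=9$ for $m=3$, and $0<k\le16/3$ otherwise. The derivation $\delta=\sqrt v\,\frac d{dx}$ satisfies
$$\delta u_j=\big(\tfrac{3j}2-1\big)u_1u_j+u_{j+1}.\tag{6}$$

**Lemma B.2.** *If $D\perp\bar X$, the following three functions are constant on $J$:*
$$v\,\big(\log(p\sqrt v)\big)''-\tfrac34\big(1+\tfrac1m\big)u_2,\tag{7}$$
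$$c=2u_4+4u_1u_3-(3+k)u_2^2-(12+2k)u_1^2u_2,\tag{8}$$
$$\begin{aligned}R={}&10k\,u_1^4u_2+(111+16k)u_1^2u_2^2+(30+5k)u_2^3\\&+(84-6k)u_1u_2u_3+(9-k)u_3^2+5c\,(u_1^2+2u_2).\end{aligned}\tag{9}$$

*Proof.* **Step 1: tilting.** For $t>0$ and $\lambda\in f'(J)$, draw the cells independently from the density proportional to $p(z)e^{t(\lambda z-f(z))}$. The likelihood ratio of the sample is proportional to
$$e^{mt(\lambda\bar X-f(\bar X))}\,e^{-mtD}.$$
Since $D\perp\bar X$ under the original law, the tilted law of $D$ does not depend on $\lambda$. Hence $\mathbb Ef(X)-\mathbb Ef(\bar X)$ depends only on $t$.

By convexity, the region outside any neighborhood of the maximizer of $\lambda z-f(z)$ makes an exponentially small relative contribution as $t\to\infty$. This remains true with polynomial factors in $z$ and $f(z)$. Laplace's method with parameters therefore gives
$$\int p(z)e^{t(\lambda z-f(z))}dz=t^{-1/2}e^{tf^*(\lambda)}b(\lambda,1/t).$$
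Here $f^*$ is the Legendre transform, $b$ is smooth up to $1/t=0$, and $b(f'(x),0)=p(x)\sqrt{2\pi v(x)}$.

By the implicit function theorem, locally in $J$ and for large $t$ we may replace $\lambda$ by the tilted mean $x$. Primes now denote $\partial_x$ at fixed $t$. The function
$$\Lambda(x,t)=t\lambda x-\log\int p(z)e^{t(\lambda z-f(z))}dz=tf(x)+\tfrac12\log t-\log\big(p\sqrt{2\pi v}\big)+O(1/t)$$
has a full expansion in $1/t$ that may be differentiated termwise. Write
$$v\Lambda''=t+g_0+g_1t^{-1}+g_2t^{-2}+\cdots,\qquad g_0=-v\big(\log(p\sqrt v)\big)''.$$
The usual exponential-family identities give
$$\partial_t\Lambda=\mathbb Ef(X),\qquad\kappa_2=1/\Lambda'',\qquad\kappa_{r+1}=\kappa_2\kappa_r',$$
where $\kappa_r=O(t^{1-r})$ are the tilted cumulants of $X$.

**Step 2: expansion.** The mean $\bar X_n$ of $n$ cells has cumulants $\kappa_rn^{1-r}$. Expand $f$ about $x$ to order nine and use $\mathbb E|\bar X_n-x|^{10}=O(t^{-5})$. The tails are negligible because $f(\bar X_n)$ lies between a tangent line and the average of the $f(X_i)$. We obtain
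$$\mathbb Ef(\bar X_n)=f+\sum_{j=1}^4n^{-j}F_j+O(t^{-5}),$$
where $F_j=O(t^{-j})$ and
$$F_1=\tfrac12\kappa_2f'',\qquad F_2=\tfrac16\kappa_3f^{(3)}+\tfrac18\kappa_2^2f^{(4)},$$
$$F_3=\tfrac1{24}\kappa_4f^{(4)}+\tfrac1{12}\kappa_2\kappa_3f^{(5)}+\tfrac1{48}\kappa_2^3f^{(6)},$$
$$F_4=\tfrac1{120}\kappa_5f^{(5)}+\big(\tfrac1{48}\kappa_2\kappa_4+\tfrac1{72}\kappa_3^2\big)f^{(6)}+\tfrac1{48}\kappa_2^2\kappa_3f^{(7)}+\tfrac1{384}\kappa_2^4f^{(8)}.$$

Put $\rho=1/m$, and let $\equiv$ denote equality up to a function of $t$ alone. Subtract the cases $n=1$ and $n=m$, and divide by $1-\rho$:
$$F_1+(1+\rho)F_2+(1+\rho+\rho^2)F_3+(1+\rho)(1+\rho^2)F_4\equiv O(t^{-5}).\tag{10}$$
Eliminating $F_1$ from $\partial_t\Lambda=\mathbb Ef(X)$ gives
$$\partial_t\Lambda\equiv f-\rho F_2-\rho(1+\rho)F_3+O(t^{-4}).\tag{11}$$

Through the cumulant recursion, each $F_j$ is a differential expression $F_j[\kappa_2]$, homogeneous of degree $j$ in $\kappa_2$. Define
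$$A=F_2[v],\qquad B=F_3[v],\qquad C=F_4[v],$$
$$\mathcal Ag=Ag-\tfrac1{12}v'g',\qquad\mathcal Bg=\tfrac d{d\eta}F_3[v(1+\eta g)]\Big|_{\eta=0}.$$
We have $\kappa_2=vG$, where
$$G=t^{-1}-g_0t^{-2}+(g_0^2-g_1)t^{-3}+(2g_0g_1-g_0^3-g_2)t^{-4}+\cdots.$$
Consequently
$$F_1=G/2,\quad F_2=\mathcal A(G^2),\quad F_3=Bt^{-3}-(\mathcal Bg_0)t^{-4}+O(t^{-5}),\quad F_4=Ct^{-4}+O(t^{-5}).$$

The $t^{-2}$ coefficient of (10) says that $g_0-2(1+\rho)A$ is constant. This is (7), because $A=-\frac38u_2$ (Step 3). Expanding in $t+t_0$ instead of $t$ shifts $g_0$ by a constant and leaves the form of these relations unchanged. We may thus take that constant to be zero. Comparing coefficients in (11) and differentiating them twice in $x$ then gives
$$g_0=2(1+\rho)A,\qquad g_1=\rho vA'',\qquad g_2=\tfrac12\rho(1+\rho)\,v(B-4\mathcal AA)''.$$

Let $\mu=m+1/m$, so that $k=12/(\mu-2)$. The $t^{-3}$ coefficient of (10), divided by $\rho$, is
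$$(\mu+2)\big(\tfrac13v'A'-2A^2\big)-\tfrac12vA''+(\mu+1)B.\tag{12}$$
The $t^{-4}$ coefficient, multiplied by $640/(\rho(1+\rho))$, is
$$\mu T_1+(\mu+1)T_2+(\mu+2)T_3+T_4,\tag{13}$$
where
$$T_1=640C,\qquad T_2=-1280\,\mathcal BA,\qquad T_3=640(8A^3-2v'AA'),$$
$$T_4=640\big(\tfrac16v'(vA'')'-\tfrac14v(B-4\mathcal AA)''\big).$$
Both (12) and (13) are constant on $J$.

**Step 3: evaluation.** Differentiating $f''=w^{-3}$ gives $f^{(j)}=v^{-j/2}f_j$, with
$$\begin{aligned}
f_3&=-3u_1,\qquad f_4=12u_1^2-3u_2,\qquad f_5=-60u_1^3+36u_1u_2-3u_3,\\
f_6&=360u_1^4-360u_1^2u_2+36u_2^2+48u_1u_3-3u_4,\\
f_7&=-2520u_1^5+3600u_1^3u_2-900u_1u_2^2-600u_1^2u_3+120u_2u_3+60u_1u_4-3u_5,\\
f_8&=20160u_1^6-37800u_1^4u_2+16200u_1^2u_2^2-900u_2^3+7200u_1^3u_3-3600u_1u_2u_3\\
&\quad+120u_3^2-900u_1^2u_4+180u_2u_4+72u_1u_5-3u_6.
\end{aligned}$$
For $\kappa_2=v$, the quantities $v^{-r/2}\kappa_r$ with $r=3,4,5$ are
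$$3u_1,\qquad15u_1^2+3u_2,\qquad105u_1^3+54u_1u_2+3u_3.$$
Substitution gives
$$A=-\tfrac38u_2,\qquad\sqrt v\,A'=-\tfrac38(u_3+2u_1u_2),\qquad vA''=-\tfrac38(u_4+4u_1u_3+2u_2^2+2u_1^2u_2),$$
$$16B=18u_1^2u_2+6u_2^2+4u_1u_3-u_4,\qquad16(B-4\mathcal AA)=6u_1^2u_2-3u_2^2-2u_1u_3-u_4,$$
$$\mathcal Bg=3Bg+\big(u_1^3+\tfrac32u_1u_2-\tfrac14u_3\big)\sqrt v\,g'+\big(\tfrac12u_1^2-\tfrac18u_2\big)vg''.$$

Let $P$ denote the right side of (8). Using $v'=3\sqrt v\,u_1$, expression (12) equals $-(\mu-2)P/32$. So $P$ is a constant $c$.

Write (13) as $(\mu-2)Q$, so that
$$Q=T_1+T_2+T_3+\tfrac k{12}(2T_1+3T_2+4T_3+T_4).$$
Put also $T_5=vP''-4v'P'$ and $T_6=(u_1^2+2u_2)P$. Formula (6) and the expressions above give the following coefficients.

| Monomial | $T_1$ | $T_2$ | $T_3$ | $T_4$ | $Q$ | $T_5$ | $T_6$ |
|---|---|---|---|---|---|---|---|
| $u_1^4u_2$ | −2520 | 1440 | 0 | −1080 | $-1080-150k$ | $360+60k$ | $-12-2k$ |
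| $u_1^2u_2^2$ | −2952 | 3420 | −1080 | −1980 | $-612-162k$ | $216+54k$ | $-27-5k$ |
| $u_2^3$ | −60 | 420 | −270 | 0 | $90+5k$ | $-36-8k$ | $-6-2k$ |
| $u_1^3u_3$ | −1200 | 1440 | 0 | −2280 | $240-30k$ | $-72+12k$ | 4 |
| $u_1u_2u_3$ | 432 | 600 | −540 | −600 | $492-8k$ | $-48-4k$ | 8 |
| $u_3^2$ | 152 | −120 | 0 | 80 | $32+2k$ | $-2-2k$ | 0 |
| $u_1^2u_4$ | 60 | 240 | 0 | −780 | $300+5k$ | $-108-2k$ | 2 |
| $u_2u_4$ | 180 | −150 | 0 | 150 | $30+5k$ | $12-2k$ | 4 |
| $u_6$ | −5 | 0 | 0 | 10 | −5 | 2 | 0 |

The table shows that
$$Q+\tfrac52T_5-15T_6=3R-15c\,(u_1^2+2u_2).$$
Since $P=c$, we have $T_5=0$ and $T_6=c(u_1^2+2u_2)$. Thus $R=Q/3$ is constant. ∎

### B.3 Solving the equations

**Lemma B.3.** *Suppose (8) and (9) are constant on $J$. Then one of the following holds on $J$, with $x_0\notin J$:*

1. *$f'$ is a real Möbius function of $x$.*
2. *$f'=\alpha+\beta(x-x_0)^{-2}$.*
3. *$m=3$ and $f'=\alpha+\beta|x-x_0|^{-1/2}$.*
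4. *$m=2$ and $f'$ is a real Möbius function of $(x-x_0)^2$.*

*Proof.* Regard $\mathbf u=(u_1,u_2,u_3,c)$ as coordinates on $\mathbb C^4$ with weights $1,2,3,4$. Let $E$ be the Euler vector field of this weighted scaling. By (6) and (8), $\delta$ becomes the polynomial vector field
$$\delta u_1=\tfrac12u_1^2+u_2,\qquad\delta u_2=2u_1u_2+u_3,\qquad\delta c=0,$$
$$\delta u_3=\tfrac32u_1u_3+\tfrac12\big(c+(3+k)u_2^2+(12+2k)u_1^2u_2\big).$$
The curve $\mathbf u(x)$ lies in the algebraic set
$$\mathcal V=\{\delta^jR=0\text{ for all }j\ge1\}.$$

Call an algebraic set an *invariant cone* if it is preserved by the scaling and by the local flow of $\delta$. The set $\mathcal V$ is one. Both actions are generated by vector fields, so they preserve the irreducible components of an invariant cone. Since $c$ and $R$ are homogeneous and constant along trajectories in $\mathcal V$, intersecting an invariant subcone with $\{c=0\}$ or $\{R=0\}$ gives another one. Such an intersection contains the origin, and it lowers dimension by at most one.

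**Step 1: one-dimensional cones.** At a nonzero point of an irreducible one-dimensional invariant cone in $\mathcal V$, we have $\delta=\omega E$ for a scalar $\omega$. If $u_1=0$, this forces $u_2=u_3=c=0$ in turn. So we can scale to $u_1=1$. Writing $u_2=q$, we get
$$\omega=q+\tfrac12,\qquad u_3=q(2q-1),\qquad c=q\big[12q^2-9q-12-k(q+2)\big].$$
Denote the cone through this point by $\ell_q$.

Since $0=\delta c=4\omega c$ and $0=\delta R=6\omega R$, either $q=-\frac12$ or $c=R=0$. If $q=-\frac12$, then $c=\frac34(3+k)\ne0$. If $c=R=0$ and $q\neq0$, then
$$12q^2-9q-12=k(q+2),\qquad18q(2q^2+9q+2)=k(4q^3+3q^2-21q-10).$$
Eliminating $k$ gives
$$(q-4)(q+1)(16q^3+36q^2-15q-10)=0.$$
The cubic has no root modulo $7$, so it is irreducible over $\mathbb Q$. But $k$ is rational, so $q$ has degree at most two. Hence $(q,k)=(4,24)$ or $(-1,9)$. The possible cones are therefore
$$\ell_{-1/2},\qquad\ell_0,\qquad\ell_4\ \ (m=2),\qquad\ell_{-1}\ \ (m=3).$$

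**Step 2: every component of dimension at least two contains $\ell_0$, $\ell_4$ or $\ell_{-1}$.** Intersect the component with $\{c=0\}$ and take an irreducible component of the result. If it has dimension one, Step 1 applies. Otherwise do the same with $\{R=0\}$. If the dimension is still at least two, the cone contains a nonzero point with $c=R=u_2=0$. At this point $R=(9-k)u_3^2$. If $u_3=0$, the point lies on $\ell_0$ and we are done.

It remains to exclude $k=9$ with $u_3\ne0$. For $k=9$ and $c=0$,
$$R=15u_2R_1,\qquad R_1=6u_1^4+17u_1^2u_2+5u_2^2+2u_1u_3.$$
Since $\delta u_2=u_3\ne0$, the factor $R_1$ vanishes along the trajectory through the point. At the point,
$$R_1=2u_1(3u_1^3+u_3)=0,\qquad\delta R_1=u_1^2(12u_1^3+21u_3)=0.$$
These equations force $u_1=0$. In the flow time $\tau$, we then have $u_2=u_3(0)\tau+O(\tau^2)$ and $u_1=\frac12u_3(0)\tau^2+O(\tau^3)$. Thus $R_1=6u_3(0)^2\tau^2+O(\tau^3)$, a contradiction.

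**Step 3: tangent spaces.** Where $u_1\neq0$, the set $\mathcal V$ is the product of $\mathbb C^*$ with the slice $\mathcal V_1=\mathcal V\cap\{u_1=1\}$. Put $\omega=u_2+\frac12$. The field $\tilde\delta=\delta-\omega E$ preserves $\mathcal V_1$ and is given by
$$\begin{aligned}\tilde\delta u_2&=u_2+u_3-2u_2^2,\\ \tilde\delta u_3&=\tfrac12\big(c+(3+k)u_2^2\big)+(6+k)u_2-3u_2u_3,\\ \tilde\delta c&=-(2+4u_2)c.\end{aligned}\tag{14}$$
On $\mathcal V_1$ we have $\tilde\delta R=-6\omega R$.

Consider the point of $\mathcal V_1$ on one of the three cones in Step 2. Both $\tilde\delta$ and $R$ vanish there. Let $M$ be the Jacobian of (14) at that point, and let $\mathcal T$ be the Zariski tangent space of $\mathcal V_1$. Then $\mathcal T$ is $M$-invariant, and $dR\circ(M+6\omega)$ vanishes on $\mathcal T$. In the coordinates $(u_2,u_3,c)$, the data are as follows.

| Cone | $-6\omega$ | $dR$ | Eigenvalues and eigenvectors of $M$ |
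|---|---|---|---|
| $\ell_0$ | $-3$ | $(10k,0,5)$ | $-2$: $(1,-3,-2k)$; each root of $\xi^2-\xi=6+k$: $(1,\xi-1,0)$ |
| $\ell_4$, $k=24$ | $-27$ | $(9720,-1080,45)$ | $-6$: $(1,9,0)$; $-18$: $(1,-3,-72)$; $-21$: $(1,-6,0)$ |
| $\ell_{-1}$, $k=9$ | $3$ | $(-105,-30,-5)$ | $2$: $(1,-3,18)$; $4\pm i\sqrt5$: $(1,-1\pm i\sqrt5,0)$ |

In each row the eigenvalues are distinct and differ from $-6\omega$. For the first row this uses $k>0$ and $k\ne6$. Hence $\mathcal T$ is spanned by eigenvectors that $dR$ annihilates.

For $\ell_{-1}$ there are none, so $\ell_{-1}$ lies in no larger component. For $\ell_0$ and $\ell_4$, only the first listed eigenvector qualifies. Near either of these two points, $\mathcal V_1$ is therefore a single point or a smooth curve.

**Step 4: a curve through the point of $\ell_0$ requires $m=2$.** Such a curve can be parametrized as
$$u_2=s,\qquad u_3=-3s+a_2s^2+O(s^3),\qquad c=-2ks+c_2s^2+O(s^3).$$
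Then $\tilde\delta s=-2s+(a_2-2)s^2+O(s^3)$. The $s^2$ coefficients of the last two equations in (14) give
$$c_2=-14a_2-9-k,\qquad c_2=-k(a_2+2).$$
By (9), $R=5(c_2+k-12)s^2+O(s^3)$ on the curve. The equation $\tilde\delta R=-(3+6s)R$ forces this coefficient to vanish, so $c_2=12-k$. The first relation now gives $a_2=-\frac32$, and the second gives $k=24$.

**Step 5: the case $m\ge3$.** By Steps 2–4, $\mathcal V$ has no component of dimension two or more. The origin is an equilibrium of $\delta$, so $\mathbf u(x)$ either vanishes identically or stays in a single $\ell_q\setminus\{0\}$.

In the first case $f''$ is constant. In the second, $ww''=q(w')^2$ with $w'\ne0$, so $f''$ is a multiple of $|x-x_0|^{-3/(1-q)}$. The values $q=-\frac12,0,-1$ give alternatives 1, 2 and 3.

**Step 6: the case $m=2$.** Put $\Sigma=(u_1^2+2u_2)/v$. The Schwarzian derivative of $f'$ is
$$\frac{f^{(4)}}{f''}-\frac32\Big(\frac{f^{(3)}}{f''}\Big)^2=-\frac32\Sigma.$$
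Thus $\Sigma=0$ exactly when $f'$ is Möbius in $x$, and $\Sigma=(x-x_0)^{-2}$ exactly when $f'$ is Möbius in $(x-x_0)^2$.

The quantities $G_2=v\Sigma$, $G_3=v^{3/2}\Sigma'$ and $G_4=v^2\Sigma''$ are homogeneous polynomials in $\mathbf u$. They equal $2u_2$, $2u_3$ and $c$ respectively, plus polynomials in the earlier coordinates. So $(u_1,G_2,G_3,G_4)$ is a polynomial coordinate system, and
$$\mathcal K=\{G_3^2=4G_2^3,\ G_4=6G_2^2\}$$
is an irreducible surface. It contains $\mathbf u(x)$ for all the Möbius functions just described. Taking $f'=-1/x$, $-1/x^2$ and $x^2$ shows that it contains $\ell_{-1/2}$, $\ell_0$ and $\ell_4$.

By Appendix A.1, Lemma B.2 applies to $f=\gamma\log(1+1/x)$ on $(0,\infty)$ for every $\gamma>0$. Here $f'$ is Möbius in $(x+\frac12)^2$, so the corresponding points $\mathbf u(x)$ lie in $\mathcal V\cap\mathcal K$. Changing $\gamma$ acts by the weighted scaling. The scale-invariant ratio $u_2/u_1^2$ varies with $x$, since it tends to $-\frac12$ at $0$ and to $0$ at infinity. These points therefore have a two-dimensional Zariski closure, and $\mathcal K\subset\mathcal V$.

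By Step 3, $\mathcal V$ is a smooth surface near the nonzero points of $\ell_0$ and $\ell_4$. So $\mathcal K$ is the only component through them. Steps 1 and 2 now give $\mathcal V=\mathcal K$.

It follows that $(\Sigma')^2=4\Sigma^3$ and $\Sigma''=6\Sigma^2$ on $J$. If $\Sigma$ has a zero, uniqueness for the second equation gives $\Sigma\equiv0$. Otherwise $\Sigma>0$ and $(\Sigma^{-1/2})'=\pm1$, so $\Sigma=(x-x_0)^{-2}$. These are alternatives 1 and 4. ∎

### B.4 Completion of the proof

Let the model be consistent and $f$ not affine. By Lemma B.1, after a change of sign, $f$ is convex and $D\perp\bar X$. The same lemma shows that
$$f\text{ has no finite limit at a finite endpoint of }I.\tag{15}$$

Let $J$ be a connected component of $\{f''>0\}$. By Lemmas B.2 and B.3, one of the four alternatives holds on $J$. At an endpoint of $J$ inside $I$, smoothness and convexity would give $f''=f'''=0$. None of the four formulas permits this: the only finite zero of $f''$ they allow is a simple zero at $x_0$ in alternative 4. Hence $J=I$.

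*The mechanism and the support.* By (15), $f'$ must have a nonintegrable singularity at each finite endpoint of $I$.

In alternative 1, either $f$ is quadratic and $I=\mathbb R$, or $f'=\alpha+\beta/(x-x_0)$ and $I$ is a half-line ending at $x_0$. These are the mechanisms and supports of the Gaussian and gamma rows.

In the other alternatives $x_0\notin I$, so $I$ has a finite endpoint. This excludes alternative 3, whose only singularity is integrable. In alternatives 2 and 4 it forces
$$f'=\alpha+\frac\beta{(x-x_0)^2-r^2},\qquad I=\{x:\pm(x-x_0)>r\},$$
for some $r\ge0$ and one choice of sign. If $r=0$, we obtain the reciprocal mechanism. If $r>0$, then $m=2$, and $z=(|x-x_0|-r)/(2r)$ satisfies $(x-x_0)^2-r^2=4r^2z(1+z)$. Integration gives $\psi(z)=\log\frac z{1+z}$.

*The density.* For each of these mechanisms, let $p_0$ be a density from the corresponding row. By Appendix A.1, expression (7) is constant for $p_0$, as it is for $p$. Subtracting shows that $(\log(p/p_0))''$ is a constant multiple of $f''$. Thus, in the variable $z$,
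$$p=p_0\exp\big(b_0+b_1z+b_2\psi(z)\big).$$
The integrable functions of this form are exactly the densities in the same row, after standardizing $z$ in the Gaussian case and rescaling it in the gamma case. ∎

## C Limitations and Discussion

### C.1 Discussion

The distinction between the two notions of consistency also matters for the post-nonlinear models treated in [1]. Let $X$ be gamma distributed and $Y=\exp(\alpha\log X+\varepsilon)$, a power law with multiplicative noise. Then
$$\log\bar Y=\alpha\log\bar X+\log\Big(\frac1m\sum_i(X_i/\bar X)^\alpha e^{\varepsilon_i}\Big).$$
The last term is independent of $\bar X$, because the proportions $X_i/\bar X$ are. So this model keeps its post-nonlinear form and its exponent for every pool size and every noise law.

### C.2 Limitations

Theorem 3.2 concerns a smooth ANM with one scalar cause and equally weighted i.i.d. cells, under one of (B1)–(B3). The pointwise result of [1] also allows measurable mechanisms and unequal weights, and we do not extend the classification to those settings. For post-nonlinear models we give only the example above. All results are about population distributions and do not bound the number of bulk samples needed.
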